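# Without redundant cuts it is undecidable whether mod-2 cut generation yields the convex hull

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gentile, Ventura and Weismantel proved that repeated generation of mod-2 cuts produces the integer hull of every system with explicit bounds. Their procedure stores all cuts, including redundant ones. We ask what happens if the bounds are kept but each round adds only an inclusionwise minimal set of cuts describing the closure. We answer this for mod-$k$ cuts with $k$ in any fixed nonempty set $M$. If $M$ is infinite, every round gives the Chvátal closure. If $M$ is finite, and in particular for mod-2 cuts, it is undecidable whether the hull is ever reached, even for 0/1 systems of Chvátal rank one in a fixed dimension. If $M$ is finite and cuts are also deleted once they become redundant, the limit need not be a polytope, and the linear programming bounds can converge to a noncomputable number.

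*Key words:* Integer Programming, Mod-2 cuts, Redundant Inequalities, Undecidability.

## 1. Introduction

The integer hull $\mathcal P_I$ of a rational polytope $\mathcal P$ can be reached by rounding. One round adds every inequality $a^Tx\le\lfloor\beta\rfloor$ for which $a$ is integral and $a^Tx\le\beta$ is valid for $\mathcal P$. The result, the Chvátal closure, is described by finitely many of these cuts, and finitely many rounds give $\mathcal P_I$ [5, 13]. In the 0/1 cube, $O(n^2)$ rounds are enough [8]. This closure depends on the polytope alone, so redundant inequalities may be discarded at any time.

With restricted multipliers, the description matters. We write an inequality $a^Tx\le\beta$ with integer data as $f\ge0$, where $f=\beta-a^Tx$, and call the affine form $f$ a *row*. A form is *valid* for a set if it is nonnegative there. A finite system $S$ of rows defines a polyhedron $\mathcal P(S)$. It is *bounded* if it contains bounds $0\le x\le v$, and it is a *0/1 system* if $v$ is the all-one vector. A *mod-$k$ cut* [3, 4] of rows $f_1,f_2,\dots$ is a form
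$$\Big\lfloor \tfrac1k\sum_i\nu_if_i\Big\rfloor,\qquad \nu_i\in\{0,\dots,k-1\},$$
where all coefficients of variables in $\sum\nu_if_i$ are divisible by $k$, and $\lfloor\cdot\rfloor$ rounds down the constant term. The cut is valid for $\mathcal P(S)$ if no rounding occurs, or if $\sum\nu_if_i\ge k-1$ on $\mathcal P(S)$.

Gentile, Ventura and Weismantel [9] showed that iterating mod-2 cuts yields $\mathcal P_I$ for every bounded system. Buss and Clote [2] had proved a related result for refutations in which rows may also be added freely. The proof in [9] starts by manufacturing duplicate rows, and relies on cuts that remove no point. A cutting-plane code would not keep such rows. This suggests the question studied here: *which systems can be solved by mod-2 cuts if redundant cuts are never admitted?*

**Definition 1.1.** Let $M$ be a nonempty set of integers greater than 1, and let $S$ be a bounded system. The *$M$-closure* of $S$ consists of the points of $\mathcal P(S)$ that satisfy all mod-$k$ cuts of $S$ with $k\in M$. A *lean round* has two parts.

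1. It adds to $S$ an inclusionwise minimal set of these cuts such that the enlarged system describes the $M$-closure.
2. It may then delete rows other than bounds, provided the polytope does not change.

A *lean run* is a sequence $S=S_0,S_1,\dots$ produced by lean rounds. It is *strict* if no cut that remains after a round is redundant.

Thus every lean round attains the full closure of the current system. Our main result is a dichotomy.

**Main theorem.** *(a) If $M$ is infinite, then in every lean run $\mathcal P(S_t)$ is the $t$-th Chvátal closure of $\mathcal P(S_0)$. In particular, the run reaches $\mathcal P_I$.*

*(b) If $M$ is finite, for instance $M=\{2\}$, there is an $n$ for which it is undecidable whether a lean run from a given 0/1 system in $n$ variables reaches $\mathcal P_I$. This holds for systems of Chvátal rank one on which all lean runs produce the same polytopes. The number of rounds of the successful runs has no computable bound in terms of the input size. The problem is also undecidable if $n$ varies, while the entries and the number of nonzeros per row are bounded by a constant depending only on $M$.*

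The second result concerns runs that never end.

**Limit theorem.** *Let $M$ be finite. Let $K$ be the set of solutions in $[0,1]^d$ of a recursively enumerable family of rational linear inequalities. There are a 0/1 system $S$ and an integral affine map $\Lambda$ such that every strict lean run from $S$ satisfies*
$$\Lambda\Big(\bigcap_t\mathcal P(S_t)\Big)=\operatorname{conv}\big(\{0\}\cup(\{1\}\times K)\big).$$

The dependence of the mod-2 closure on the description is well known. The hardness results we know of concern one round: membership in the closure is coNP-complete [3, 11], and deciding whether the closure equals $\mathcal P_I$ is strongly NP-hard [1]. Other cutting procedures are known not to terminate [7, 10], but those examples do not address decidability. Part (a) is the easy half of the dichotomy, and uses the bounds in the spirit of [2, 9]. In part (b), the encoding of counters as exponents, tested by divisibility, comes from Minsky [12]; see also Conway [6].

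Section 2 develops the properties of lean rounds that we need. Sections 3 and 4 prove the two theorems.

## 2. Properties of lean rounds

We first show that, in the presence of bounds, any large modulus can replace all others.

**Lemma 2.1.** *Let $S$ be a bounded system with $\mathcal P(S)\ne\emptyset$, and let $f$ be an integral form with $f>-1$ on $\mathcal P(S)$. For every sufficiently large $k$ there is a mod-$k$ cut $f'$ such that $f-f'$ is valid for $\mathcal P(S)$. It uses at most $n$ rows other than bounds.*

*Proof:* By linear programming duality, $f+\theta=\sum\lambda_if_i$ with $\theta<1$ and $\lambda\ge0$, where the rows used have linearly independent linear parts. After subtracting the valid form $\sum\lfloor\lambda_i\rfloor f_i$ from $f$, we may assume that all $\lambda_i<1$.

Put $B_l(\mu)=\mu x_l$ for $\mu\ge0$ and $B_l(\mu)=|\mu|(v_l-x_l)$ for $\mu<0$. Separating the bounds from the other rows, we have
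$$f+\theta=\sum_{i\in N}\lambda_if_i+\sum_lB_l(\mu_l),\qquad |\mu_l|<1,\quad |N|\le n.$$
Replace each $\lambda_i$, $i\in N$, by $\lfloor k\lambda_i\rfloor/k$, and adjust the $\mu_l$ so that the linear part stays the same. The new $\mu_l$ lie in $\frac1k\mathbb Z$, and the right-hand side becomes $f+\theta_k$. As $k\to\infty$, the new $\mu_l$ tend to the old ones and $\theta_k\to\theta$. So for large $k$ all multipliers lie in $\{0,\frac1k,\dots,\frac{k-1}k\}$ and $\theta_k<1$. The resulting mod-$k$ cut is $f+\lfloor\theta_k\rfloor\le f$. □

With small moduli, a lean run may not move at all.

**Example 2.1.** Take the inequality $7x_1+14x_2\le20$ of [9, Example 2.2], with bounds $0\le x_1\le4$ and $0\le x_2\le2$. All right-hand sides are even, so no mod-2 cut involves rounding. For $M=\{2\}$ a lean run never changes the polytope, although $x_1+2x_2\le2$ is valid for $\mathcal P_I$. □

From now on $M$ is finite, $k=\max M$, and $L$ is the least common multiple of $M$. We construct systems in which the useful cuts can be prescribed.

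A *scheme* in *core variables* $\xi\in\mathbb R^p$ consists of:

- finitely many nonzero integral affine forms, the *guards*, that describe a full-dimensional polytope $C\subseteq[-1,1]^p$;
- finitely many integral linear forms $G$, the *rules*, with no constant term and with $|G|\le\frac12$ on $C$.

Introduce a quantity $d_G$ for each rule and one further quantity $w$. Each of the quantities $V=\xi_i,d_G,w$ is an abbreviation for
$$V=u_{V,1}+\dots+u_{V,8L}-4L.$$
The $u_{V,i}$ are the actual variables. Those belonging to one $V$ form a *group*. The system $S_0$ of the scheme consists of the bounds $0\le u\le1$, the *rule rows*
$$d_G\quad\text{and}\quad k-1+G-d_G\qquad\text{for every rule }G,$$
and the *guard rows*
$$Lr+w\quad\text{and}\quad Lr-w.$$
Here $r$ ranges over the guards and over the forms $1-8(u-u')$, where $u,u'$ are distinct variables of one group.

On $\mathcal P(S_0)$ we have $\xi\in C$, $0\le d_G\le k$ and $|w|\le L$. So each group has its mean in $[\frac38,\frac58]$. Variables in a group differ by at most $\frac18$, and hence
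$$\mathcal P(S_0)\subseteq[\tfrac14,\tfrac34]^n.\tag{1}$$
The *lift* of $\xi\in C$ is the point with core values $\xi$, all $d_G=\frac14$, $w=0$, and equal variables within each group. It lies in $\mathcal P(S_0)$, and it is an interior point if $\xi$ is interior to $C$.

For a finite set $H$ of integral linear forms in $\xi$ with no constant term, let
$$C_H=\{\xi\in C: h(\xi)\ge0\text{ for all }h\in H\}.$$
A system is *of type $H$* if it consists of all bounds, all rule rows, some guard rows and one copy of each $h\in H$, and its polytope is the set of points of $\mathcal P(S_0)$ with $\xi\in C_H$. An *offspring* of $H$ is an **integral** form
$$\frac1k\Big(G+\sum_{h\in H}\nu_hh\Big),\qquad G\text{ a rule},\quad\nu_h\in\{0,\dots,k-1\}.$$

**Lemma 2.2.** *Let $S$ be of type $H$. Every offspring of $H$ is a mod-$k$ cut of $S$. For $m\in M$, every mod-$m$ cut of $S$ is either valid for $\mathcal P(S)$, or is the sum of an offspring and a form valid for $\mathcal P(S_0)$.*

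*Proof:* Let $f$ be an offspring. Adding the two rows of $G$ to $\sum\nu_hh$ gives $kf+k-1$, which yields the cut $f$.

Now consider any mod-$m$ cut. We simplify its multipliers in steps. Each step subtracts from the cut a form valid for $\mathcal P(S_0)$, so it suffices to prove the claim for the simplified cut.

*Bounds.* If both bounds of a variable are used, decrease both multipliers by the smaller one. This lowers the cut by a nonnegative integer. Suppose that a bound of some variable $u$ is still used. Then the rows other than bounds contribute a nonzero residue modulo $m$ to the coefficient of $u$. Modulo $m$, each such row has the same coefficient on all variables of a group. So a bound is used for each of the $8L$ variables in the group of $u$. By (1), the weighted sum is at least $2L\ge m-1$ on $\mathcal P(S)$, and the cut is valid. We may therefore assume that no bound is used.

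*Guard rows.* The guard rows used add up to $L$ times an integral form plus $\nu w$, for an integer $\nu$. Since $w$ occurs in no other remaining row, $m$ divides $\nu$. Their sum is thus $m$ times an integral form valid for $\mathcal P(S_0)$, and we drop them.

*Rule rows.* The coefficient of $d_G$ forces the two rows of $G$ to have a common multiplier $\nu_G$. The weighted sum is now
$$\sum_G\nu_G(k-1+G)+\sum_h\nu_hh.$$
If all $\nu_G$ vanish, there is no rounding. Otherwise the sum is at least $(k-\frac32)\sum\nu_G$ on $\mathcal P(S)$. This is at least $m-1$ unless $\sum\nu_G=1$ and $m=k$. In that remaining case the cut is an offspring. □

We use the following standard fact about full-dimensional polytopes.

**(F)** An irredundant row defines a facet. If a facet-defining form is a sum of valid forms, then each summand is a nonnegative multiple of it.

**Lemma 2.3.** *Let $S$ be of type $H$, and let $C'$ be the set of points of $C_H$ at which all offspring of $H$ are nonnegative. The $M$-closure of $S$ consists of the points of $\mathcal P(S_0)$ with $\xi\in C'$. If $C'$ is full-dimensional, then a lean round adds only offspring that define facets of the closure and are not valid for $C_H$. It produces a system of type $H'$, where $H'$ consists of members of $H$ and added offspring, and $C_{H'}=C'$.*

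*Proof:* The first statement follows from Lemma 2.2. If $C'$ is full-dimensional, so is the closure, as one sees by lifting an interior point.

By minimality, an added cut $f$ defines a facet of the closure and is not valid for $\mathcal P(S)$. By Lemma 2.2 it is an offspring plus a form $g$ valid for $\mathcal P(S_0)$. If $g\ne0$, then (F) makes $f$ a positive multiple of $g$, so $f$ would be valid for $\mathcal P(S)$. Hence $g=0$.

It remains to see that no rule row can be deleted. Take the lift of a point of $C'$ and change $d_G$ to $-\frac12$ or to $k-\frac12+G$, keeping the variables of its group equal. The new point violates the first or the second row of $G$, respectively, and no other row. □

**Example 2.2.** Let $M=\{2\}$, and let the core variables $x_1,\dots,x_4,y$ range over $[0,\frac1{12}]$. For $o=1,\dots,4$ take the rules $2x_o-2y$ and $2x_o-x_1-x_2-x_3-x_4$. The first round adds the rows $x_o-y$. In a strict run, the next rounds replace them by $x_o-2y$, then by $x_o-4y$, and so on. The run never ends. □

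## 3. Proof of the main theorem

We let the coefficients of the cuts hold the configuration of a machine.

A *program* has a finite set $Q$ of states with a halting state $q_*$. Every other state $q$ has a multiplier $\sigma(q)\in\{1,k,k^2\}$ and successors $\delta(q,\varepsilon)$ for $\varepsilon\in\{0,\dots,k-1\}$. A configuration is a triple $(q,\alpha,\beta)$ with positive integers $\alpha,\beta$. One step is
$$(q,\alpha,\beta)\ \longmapsto\ \Big(\delta(q,\varepsilon),\ \beta,\ \frac{\sigma(q)\alpha+\varepsilon}{k}\Big),$$
where $\varepsilon$ is chosen to make the last entry an integer. We write $(q_t,\alpha_t,\beta_t)$ for the configuration at time $t\ge1$.

Regard $\alpha$ and $\beta$ as powers of $k$ whose exponents are two counters. The multiplier $k^2$ increments the first counter, and $k$ leaves it unchanged. The multiplier $1$ decrements it if it is positive, and otherwise leaves it at zero and reports this by $\varepsilon\neq0$. The counters are then swapped. So programs simulate two-counter machines, with two steps per instruction.

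Two-counter machines in turn simulate Turing machines step by step [12, Chapter 14]. Hence halting is undecidable for one fixed program with a variable initial configuration. It is also undecidable for a variable program with $\alpha_1=\beta_1=1$.

**Theorem 3.1.** *Let $M$ be finite. From a program and an initial configuration one can compute a 0/1 system $S_0$ with the following properties.*

1. *$\mathcal P(S_0)$ is full-dimensional and contained in $[\frac14,\frac34]^n$, and $n$ depends only on $M$ and the program.*
2. *All lean runs from $S_0$ produce the same polytopes.*
3. *If the program halts at time $t$, then $\mathcal P(S_t)\ne\emptyset$ and $\mathcal P(S_{t+1})=\emptyset$. If it never halts, the polytopes are nonempty and strictly decreasing.*
4. *If $\alpha_1=\beta_1=1$, the entries and the number of nonzeros per row are bounded in terms of $M$ alone.*

*Proof:* Put $\gamma=k+1$, $\mu=\alpha_1+\beta_1$ and $T_t=2\gamma^{t+2}\mu$ for $t\ge0$.

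*Registers.* Let $J$ be the disjoint union of five classes $A^+,A^-,B^+,B^-,Z$, each containing $k\gamma$ *registers*. Fix a register $F\in B^+$. The core variables are $x_j$ for $j\in J$, a variable $z$, and a vector $y$ with coordinates $y_0$, $y_1$ and $y_q$ for $q\in Q$. The corresponding unit vectors are $e_0,e_1,e_q$. The bracket $[\,\cdot\,]$ is 1 if its condition holds and 0 otherwise.

At time $t$, the *value* of a register is $\alpha_t,-\alpha_t,\beta_t,-\beta_t$ or $0$, according to its class. Define
$$a_{j,t}=T_t\,e_0+(\text{value of }j)\,e_1+[j=F]\,e_{q_t},\qquad h_{j,t}=x_j-a_{j,t}^Ty.$$
We will show that round $t$ adds exactly the rows $h_{j,t}$.

*Rules.* For $o\in J$, $I\subseteq J$ and an integral vector $c$, put
$$G(o,I,c)=kx_o-\sum_{j\in I}x_j-c^Ty.$$
For every $o\in J$ there is a *start rule* $G(o,\emptyset,ka_{o,1})$.

For every $o\in J$ and $q\ne q_*$ there are *transition rules*, given by the table below. In each of them, $I$ consists of $F$, the registers listed, and enough registers of $Z$ to make $|I|=k\gamma$. This is possible because $k^2+2\le k\gamma$.

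| class of $o$ | further members of $I$ | $c$ |
|---|---|---|
| $A^+$ | $k-1$ other registers of $B^+$ | $-e_q$ |
| $A^-$ | $k+1$ registers of $B^-$ | $-e_q$ |
| $Z$ | one register of $B^-$ | $-e_q$ |
| $B^\pm$ | one of $B^-$ and $\sigma(q)$ of $A^\pm$ | $-e_q\pm\varepsilon e_1+[o=F]\,k\,e_{\delta(q,\varepsilon)}$ |

The last line gives one rule for each $\varepsilon\in\{0,\dots,k-1\}$.

Finally, the *halting rule* is $-kz-\sum_{j\in I}x_j+y_{q_*}$, with $I$ as in the third line.

The table is designed to have the following property when $q_t\neq q_*$.

**(T)** For a transition rule, the vector $c+\sum_{j\in I}a_{j,t}$ is divisible by $k$ if and only if $q=q_t$ and, in the last line, $\varepsilon$ is the value used at time $t$. In that case the vector equals $ka_{o,t+1}$.

Indeed, its state coordinates are congruent to $e_{q_t}-e_q$ modulo $k$. Its coordinate $0$ is $k\gamma T_t=kT_{t+1}$. In the four lines, its coordinate $1$ is $k\beta_t$, $-k\beta_t$, $0$ and $\pm(\sigma(q)\alpha_t+\varepsilon)$.

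*Guards.* Let $1/\eta$ be twice the largest $\ell_1$-norm of the coefficient vector of a rule. With denominators cleared, the guards are
$$0\le x_j\le\eta,\qquad |y_i|\le y_0\le\eta\ \ (i\ne0),\qquad \eta/2\le z\le\eta.$$
Then $|G|\le\frac12$ on $C$ for every rule, so we have a scheme. Let $S_0$ be its system. Properties 1 and 4 follow from (1) and the construction.

*The invariant.* Let $C_t$ be the set of points of $C$ with $h_{j,\tau}\ge0$ for all $j$ and all $1\le\tau\le t$. It is full-dimensional: take $x_j=\eta/2$, $z=3\eta/4$ and $y$ a small positive multiple of $e_0$.

We claim that, as long as the configuration at time $t$ exists, $S_t$ is of a type $H_t$ with
$$\{h_{j,t}:j\in J\}\subseteq H_t\subseteq\{h_{j,\tau}:j\in J,\ \tau\le t\},\qquad C_{H_t}=C_t.\tag{2}$$
For $t=0$ this is to be read as $H_0=\emptyset$. The offspring of $H_0$ are exactly the forms $h_{j,1}$, because every rule other than a start rule has a coefficient congruent to $-1$ modulo $k$.

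Now let $t\ge1$, assume (2), and suppose that $q_t\ne q_*$. We determine the offspring of $H_t$. The halting rule has none, since $y_{q_*}$ occurs in no member of $H_t$. Consider an offspring $f$ of $G(o,I,c)$, with multipliers $\nu_{j,\tau}$. Divisibility of the coefficient of $x_j$ gives
$$\sum_\tau\nu_{j,\tau}=[j\in I]+kp_j\qquad\text{with integers }p_j\ge0.$$
Put $p=\sum p_j$ and $T=T_t$.

Suppose first that the rule is a transition rule and only rows of time $t$ are used. Then $\nu_{j,t}=[j\in I]$, and (T) gives $f=h_{o,t+1}$. By (T) and (2), every $h_{o,t+1}$ arises in this way.

In all other cases, write
$$f=h_{o,t+1}+\sum_jp_jh_{j,t+1}+b^Ty,\tag{3}$$
where
$$b=a_{o,t+1}+\sum_jp_ja_{j,t+1}-\frac1k\Big(c+\sum_{j,\tau}\nu_{j,\tau}a_{j,\tau}\Big).$$
Let $\|a\|=\sum_{i\ne0}|a_i|$. We show that $b_0>\|b\|$.

The larger of $\alpha,\beta$ grows by a factor of at most $k$ per step. So $\|a_{j,\tau}\|\le k^{\tau-1}\mu$. Also $\|c\|\le k\mu$, since $\mu\ge2$. For $\tau\le t+1$, all these norms are at most $\gamma^t\mu=T/(2\gamma^2)$. Hence
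$$\|b\|\le\Big(1+p+\frac{1+k\gamma+kp}{k}\Big)\frac{T}{2\gamma^2}<\frac T\gamma+\frac{pT}{\gamma^2}.$$

For a transition rule, $c_0=0$ and some row of time $\tau<t$ is used. That row has $T_\tau\le T/\gamma=T-kT/\gamma$, and therefore
$$b_0\ge(1+p)\gamma T-\frac1k\Big((k\gamma+kp)T-\frac{kT}\gamma\Big)=kpT+\frac T\gamma.$$
For a start rule,
$$b_0\ge(1+p)\gamma T-T_1-pT\ge k(1+p)T.$$
In both cases $b_0>\|b\|$.

Thus $b^Ty$ is a nonzero form valid for $C$. By (3), $f$ is valid for $C_{t+1}$. By (F), it does not define a facet, because it involves $x_o$ and $b^Ty$ does not.

For every $t\ge0$ under consideration, Lemma 2.3 now shows that $C_{H_{t+1}}=C_{t+1}$ and that only rows $h_{j,t+1}$ are added. To see that each of them is added and kept, consider the point
$$y=\frac{\eta}{T_{t+1}}e_0,\qquad x_j=\frac\eta\gamma,\qquad x_i=\eta\ \ (i\ne j),\qquad z=\eta.\tag{4}$$
It lies in $C_t$, satisfies $h_{i,t+1}\ge0$ for $i\ne j$, and violates $h_{j,t+1}\ge0$. This proves (2) for $t+1$, and also that $C_{t+1}\ne C_t$.

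*Halting.* If $q_t=q_*$, the halting rule and the rows $h_{j,t}$, $j\in I$, give the offspring $-z-\gamma T_ty_0$. It is negative on $C$, so $\mathcal P(S_{t+1})=\emptyset$. Properties 2 and 3 follow. □

*Proof of the main theorem:* (a) Every mod-$k$ cut is a Chvátal cut. Conversely, finitely many Chvátal cuts describe the Chvátal closure of $\mathcal P(S)$. By Lemma 2.1, each of them is implied by $S$ and one mod-$k$ cut, for a large $k\in M$. So the two closures agree, and finitely many mod-$k$ cuts describe them. Since the bounds are kept, this applies in every round.

(b) The polytopes $\mathcal P(S_0)$ of Theorem 3.1 are nonempty, and their Chvátal closure is empty by property 1. A lean run therefore reaches $\mathcal P_I=\emptyset$ if and only if the program halts. The two undecidable forms of the halting problem give the two undecidability statements. A computable bound on the number of rounds would bound the halting time, and so would decide halting. □

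## 4. Proof of the limit theorem

We extend the scheme so that the program can print inequalities. Let $s=(s_0,\dots,s_d)$. Choose a recursively enumerable set $\Phi$ of integral linear forms in $s$, closed under multiplication by positive integers, such that $K$ is the set of points $(s_1,\dots,s_d)\in[0,1]^d$ satisfying all $\varphi\ge0$, $\varphi\in\Phi$, with $s_0=1$. The pyramid in the theorem is then
$$\Pi=\{s:\ 0\le s_i\le s_0\le1\ \text{ for all }i,\ \ \varphi(s)\ge0\ \text{ for all }\varphi\in\Phi\}.$$

**Lemma 4.1.** *There is a program that never halts, with a number $\pi(q)\in\{0,1,k\}$ and an integral linear form $\psi_q$ attached to each state, such that the sequence*
$$\varphi_1=0,\qquad\varphi_{t+1}=\pi(q_t)\,\varphi_t+\psi_{q_t}$$
*contains every member of $\Phi$ and consists of forms valid for $\Pi$.*

*Proof:* For $\varphi\in\Phi$, obtain $\varphi^{[i]}$ from $\varphi/k^i$ by rounding all coefficients up. It is valid for $\Pi$, because $s\ge0$ there. For large $i$ its coefficients lie in $\{0,1\}$. The coefficients of $\varphi^{[i]}-k\varphi^{[i+1]}$ lie in $\{1-k,\dots,0\}$, and $\varphi^{[0]}=\varphi$.

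So $\varphi$ can be built through valid forms by one instruction $(\pi,\psi)$ with $\pi=0$, followed by instructions with $\pi=k$. All these instructions come from a fixed finite list. A Turing machine can run forever, enumerating $\Phi$ and issuing the instructions for one form after another. Simulate it by a program, and attach the idle instruction $(1,0)$ to every state that issues nothing. □

*Proof of the limit theorem:* Take the scheme of Theorem 3.1 for this program, without the halting rule. Add a sixth class $O$ of $k\gamma$ registers, with their variables $x_j$, and further core variables $x_\bullet$ and $s$. Put
$$h_{j,t}=x_j-T_ty_0+\varphi_t\quad(j\in O),\qquad g_t=x_\bullet-T_ty_0+\varphi_t.$$
Add the following rules.

- For $o\in O$, the start rule $kh_{o,1}$.
- For $o\in O$ and each state $q$, the transition rule $kx_o-\sum_{j\in I}x_j+y_q+k\psi_q$. Here $I$ consists of $F$, one register of $B^-$, $k\pi(q)$ registers of $O$, and enough registers of $Z$ to make $|I|=k\gamma$.
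- One *copy rule* $kx_\bullet-\sum_{j\in I}x_j$, where $I$ consists of $k$ registers of $O$.

Define $\eta$ as before from the enlarged set of rules. Add the guards $0\le x_\bullet\le x_j\le\eta$ for $j\in O$, and $0\le s_i\le s_0\le\eta$ for $i\geq1$. Let $S=S_0$ be the system of this scheme.

Let $C_t$ be the set of points of $C$ satisfying $h_{j,\tau}\ge0$ for $\tau\le t$ and $g_\tau\ge0$ for $\tau<t$. It is full-dimensional: take $x_j=\eta/2$, $x_\bullet=\eta/4$, $z=3\eta/4$, and $y$, $s$ small and interior to their cones.

We claim that in a strict run, for $t\ge1$, the system $S_t$ is of a type $H_t$ with $C_{H_t}=C_t$, where $H_t$ consists of all $h_{j,t}$ and some of the $g_\tau$ with $\tau<t$. For $t=1$ the argument is the same as before.

Assume the claim for $t$, and consider an offspring of a rule $G$ with register set $I$. The variable $x_j$ occurs in only one member of $H_t$, so the multiplier of $h_{j,t}$ is $[j\in I]$. The forms $g_\tau$ do not involve $y_1$ or any $y_q$. A transition rule must therefore have $q=q_t$ and the correct $\varepsilon$, as in (T). The form $\frac1k(G+\sum_{j\in I}h_{j,t})$ is then integral, and it equals

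- $h_{o,t+1}$ for a transition rule,
- $g_t$ for the copy rule,
- $h_{o,1}$ for a start rule.

All these forms are offspring. Every offspring is one of them plus a nonnegative combination of the $g_\tau\in H_t$, and such a combination is valid for $C_t$. By Lemma 2.3 and (F), we get $C_{H_{t+1}}=C_{t+1}$, and only forms $h_{o,t+1}$ and $g_t$ are added. The point (4), extended by $s=0$ and $x_\bullet=\eta/\gamma$, shows that each $h_{j,t+1}$ is added and kept.

It remains to remove the old register rows. We have
$$h_{j,t}=\begin{cases}h_{j,t+1}+(a_{j,t+1}-a_{j,t})^Ty,&j\notin O,\\ g_t+(x_j-x_\bullet),&j\in O.\end{cases}$$
In the first case the last term is valid for $C$, since its coefficient of $y_0$ is $kT_t$ and $\|a_{j,t+1}-a_{j,t}\|\le T_t/\gamma^2$. In both cases $h_{j,t}$ is a sum of two nonproportional forms valid for $C_{t+1}$. By (F) it is redundant, and a strict run deletes it. This proves the claim.

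Let $\Lambda$ be the map $u\mapsto s/\eta$, which is integral and affine. At a point of $\bigcap_t\mathcal P(S_t)$, the rows $h_{j,t}$ with $j\in O$ give $\varphi(s)\ge-\eta$ for all $\varphi\in\Phi$. Since $\Phi$ is closed under multiples, $\varphi(s)\ge0$. Together with the guards, this gives $s/\eta\in\Pi$.

Conversely, let $s\in\eta\Pi$. Set $y=0$ and $x_j=x_\bullet=z=\eta$. All $\varphi_t$ are valid for $\Pi$, so this point lies in every $C_t$. Its lift lies in every $\mathcal P(S_t)$. □

If $K$ is a rational disc, the limit is not a polytope. Alternatively, let $K=[0,\omega]$, where $\omega\in(0,1)$ is a noncomputable limit of a computable decreasing sequence of rationals [14]. By compactness, the maximum of the objective $s_1/\eta$ over $\mathcal P(S_t)$ converges to $\omega$.

Every row of the nonempty systems in Sections 3 and 4 has a coefficient $\pm1$. So the results do not depend on leaving common factors in the rows. They apply to the operator that takes the facet description of a polytope with coprime integer entries, appends the bounds, and forms the $M$-closure.

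Some redundancy is thus indispensable in the theorem of [9], but little is needed. Take $k=2^N$ in Lemma 2.1, with multipliers $\nu$. Let $f^{(0)}=0$, and let $f^{(j)}$ be the mod-$2^j$ cut whose multipliers are the residues of $\nu$ modulo $2^j$. Then $f^{(j+1)}$ is the mod-2 cut obtained from $f^{(j)}$ and the rows whose multiplier has binary digit 1 in position $j$. This chain needs only the bounds, at most $n$ fixed rows, and its latest member. So if each mod-2 round may retain $n+1$ additional rows or cuts of our choice, any Chvátal cut can be enforced in finitely many rounds, and $\mathcal P_I$ can always be reached.

Our simulation uses the fact that a lean round rejects a cut implied by the current rows together with the other added cuts. One could instead admit every cut that is violated by the current polytope. Example 2.1 shows that this procedure can also fail. We do not know whether its success is decidable.
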